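# SHARP CONDITIONS FOR THE BAIRE CLASS QUALIFICATION IN DEPOSIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Klötzler's deposit problem on a bounded Lipschitz domain in $\mathbb R^m$, $m\ge2$, with uniformly bounded convex control sets containing a fixed ball about the origin. Wagner showed that its minimal value is unchanged when the gradients are required to have representatives of Baire class $k\in\{0,1\}$, provided that the control sets depend Lipschitz continuously on the point. We prove that, for $1<p\le\infty$, this hypothesis can be weakened to $W^{1,p}$-dependence if and only if $p>m-k$. For $p\le m-k$ the loss can come arbitrarily close to the trivial bound, even if all control sets are balls. In every dimension $m\ge2$ the same loss occurs for $k=1$ with a two-valued, upper semicontinuous radius.

The examples rest on an open set $O$ with two properties. A Lipschitz map close to the identity is locally constant on $O$. Nevertheless, if a real Lipschitz function has a gradient of first Baire class, every bound for this gradient on $O$ holds almost everywhere.

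**Keywords:** multidimensional control problems, gradient constraints, Baire classes, Lavrentiev phenomenon, duality gap.

**2020 Mathematics Subject Classification:** Primary 49J45; Secondary 26A21, 26B05, 46E35, 49N15.

## 1 Introduction

**a) The deposit problem and its class qualification.** Following Klötzler [9] and Wagner [14], we study the problem $(P)_K$:

$$J(x)=-\sum_{i=1}^n\int_\Omega x_i\,d\alpha_i\to\text{Min!},\qquad x\in W^{1,\infty}(\Omega,\mathbb R^n),\quad x(t_0)=0, \tag{1.1}$$

$$\nabla x(t)\in U(t)=\{z\in\mathbb R^{nm}\mid z\cdot v\le r(t,v)\ \ \forall v\in\mathbb R^{nm}\}\quad\text{a.e. on }\Omega. \tag{1.2}$$

We have eliminated the control $u=\nabla x$. It can be put equal to $0\in U(t)$ on the exceptional null set. The following assumptions are in force throughout.

**(V1)** $m\ge2$, $\Omega\subset\mathbb R^m$ is the closure of a bounded strongly Lipschitz domain, and $t_0\in\partial\Omega$.

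**(V2)** $r$ is measurable in $t$, convex and positively homogeneous in $v$, and $\gamma_1|v|\le r(t,v)\le\gamma_2|v|$ with constants $0<\gamma_1\le\gamma_2$.

**(V3)** The $\alpha_i$ are signed Radon measures with $\alpha_i(\Omega)=0$.

By (V3), adding a constant to $x$ does not change $J$, so we may disregard the condition $x(t_0)=0$.

The *class-qualified problem* $(P)_{K,\mathcal B^k}$ of [14, Definition 1.1] requires in addition that $\nabla x$ agree a.e. with a function of Baire class $k$. For fixed $\Omega$ and $\alpha$ we write

$$d(r)=-\inf (P)_K,\qquad d_k(r)=-\inf (P)_{K,\mathcal B^k}.$$

One always has the trivial bounds (see Section 2 a)

$$\frac{\gamma_1}{\gamma_2}\,d(r)\le d_0(r)\le d_1(r)\le d_2(r)=d(r). \tag{2}$$

**b) Main results and outline.** By [14, Theorem 1.2], $d_0(r)=d_1(r)=d(r)$ if $r$ is Lipschitz in $t$. The duality theory of [14] is built on this equality, and its saddle-point conditions are formulated in the class $k=1$. We determine how far the Lipschitz condition can be relaxed in the Sobolev scale.

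**Theorem 1.1** (Sharp Sobolev exponents). *Let $n\ge1$, $k\in\{0,1\}$ and $1<p\le\infty$.*

1) *If $p>m-k$ and $r(\cdot,v)\in W^{1,p}(\Omega)$ for all $v$, then $d_k(r)=d(r)$.*

2) *Let $p\le m-k$, $\alpha_1\ne0$ and $\alpha_2=\dots=\alpha_n=0$. For any $0<\gamma_1<\gamma_2$ and $\varepsilon>0$ there is an upper semicontinuous $a\in W^{1,p}(\Omega)$ with $\gamma_1\le a\le\gamma_2$ such that $r(t,v)=a(t)|v|$ satisfies*
$$0<d_k(r)\le(\gamma_1/\gamma_2+\varepsilon)\,d(r).$$

By (2), no smaller constant than $\gamma_1/\gamma_2$ is possible. Part 2) follows from a more general fact: each of the three Baire classes can be made to see its own prescribed control restriction.

**Theorem 1.2** (Independence of the three values). *Let $n=1$ and $\varepsilon>0$. Let $r_0\le r_1\le r_2$ satisfy (V2) and be Lipschitz in $t$ for every $v$. Then there is a function $r$ with $r_0\le r\le r_2$, satisfying (V2) and upper semicontinuous in $t$, such that*

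$$d_0(r)=d(r_0),\qquad d(r_k)-\varepsilon\le d_k(r)\le d(r_k)\quad(k=1,2).$$

*Any one of the following properties can be required in addition:*

(i) *for every $t$, $r(t,\cdot)$ is one of the functions $r_0(t,\cdot),r_1(t,\cdot),r_2(t,\cdot)$;*

(ii) *if $m\ge3$: $r(\cdot,v)\in W^{1,m-1}(\Omega)$ for all $v$;*

(iii) *if $r_1=r_2$: $r(\cdot,v)\in W^{1,m}(\Omega)$ for all $v$.*

For $m=2$ and $k=1$, the range of $p$ in Theorem 1.1, 2) is empty. Property (i) still gives the full gap in this case, with discontinuous data.

The main work lies in the following construction.

**Theorem 1.3** (An open set controlling all gradients of first class). *Let $m\ge2$ and $0<\delta<1$. There are a dense open set $O\subset\mathbb R^m$ of measure at most $\delta$ and a Lipschitz map $\Phi:\mathbb R^m\to\mathbb R^m$ with the following properties.*

1) *$\Phi$ is locally constant on $O$, $|\Phi(t)-t|\le\delta$ for all $t$, and $\min_{0\le s\le1}|\nabla\Phi(t)-sI|<\delta$ for a.e. $t$.*

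2) *Let $D\subset\mathbb R^m$ be open, and let $w:D\to\mathbb R$ be a Lipschitz function whose gradient has a representative of first Baire class. Let $|\xi|=1$ and $c\in\mathbb R$. If $\xi\cdot\nabla w\le c$ a.e. on $D\cap O$, then $\xi\cdot\nabla w\le c$ a.e. on $D$.*

One consequence is that an everywhere differentiable function on $\mathbb R^m$ whose gradient vanishes on $O$ is constant (Corollary 3.4). Yet every Lipschitz function $w$ is uniformly close to the Lipschitz function $w\circ\Phi$, whose gradient vanishes on $O$. Theorem 1.3 has no analogue for $m=1$, as a primitive of the characteristic function of $\mathbb R\setminus O$ shows.

Section 2 contains the proof of Theorem 1.1, 1), and Section 3 that of Theorem 1.3. In Section 4 we deduce Theorem 1.2 and Theorem 1.1, 2), and we exhibit a duality gap between $(P)_{K,\mathcal B^1}$ and Wagner's transportation flow problem.

**c) Earlier work.** The statements about $k=0$ are essentially known and are included to complete the picture. Density of smooth functions under continuous pointwise bounds is treated by Hintermüller and Rautenberg [5]. Counterexamples to density for discontinuous obstacles appear in [6], and our example for $k=0$ is of the same kind. To our knowledge, the statements about $k=1$ and Theorem 1.3 are new.

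For $n=1$ and a difference $\alpha$ of two Dirac measures, $d(r)$ is the intrinsic distance of a measurable Finsler structure. Such distances are studied in [13], [10] and [4], where all Lipschitz functions are admitted. Theorem 1.2 shows that the distance can change drastically if only gradients of first class are admitted.

Small sets that control the gradients of *all* Lipschitz functions are well known: a neighbourhood of a dense family of lines will do, cf. Preiss [11]. The point of Theorem 1.3 is that 1) and 2) hold together.

We borrow the ball growth procedure of Jerrard [7] and Sandier [12] in Lemma 2.2, and the standard quasicontinuity argument for Sobolev functions [3] in Lemma 2.3. Piecewise affine modifications like those in Lemma 3.1 are customary for differential inclusions [1].

**d) Notation and Baire classes.** Vectors and matrices carry the Euclidean norm, and $(a\otimes b)t=(b\cdot t)\,a$. The closed ball is $K(c,\rho)$, and $\lambda^m$ is Lebesgue measure. Sobolev spaces on $\Omega$ refer to its interior. Since $U(t)$ is convex and contains $K(0,\gamma_1)$,

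$$sU(t)+K(0,\eta)\subset(1+\eta/\gamma_1)\,U(t)\qquad(0\le s\le1,\ \eta\ge0). \tag{3}$$

The class $\mathcal B^0$ consists of the continuous functions, and $\mathcal B^{k+1}$ of the pointwise limits of sequences from $\mathcal B^k$. We use the following classical facts, cf. [8, §24].

- The class $\mathcal B^1$ contains the semicontinuous functions and is closed under sums, products and uniform limits.
- A function of first class on a nonempty locally compact metric space has a point of continuity (Baire's theorem).
- Every bounded measurable function agrees a.e. with a function from $\mathcal B^2$.

## 2 Coincidence of the minimal values

**a) Continuous data.**

**Lemma 2.1.** *Let $r$ be continuous in $t$. Every feasible $x$ is the uniform limit on $\Omega$ of functions $\tilde x\in C_c^\infty(\mathbb R^m,\mathbb R^n)$ with $\nabla\tilde x(t)\in U(t)$ for all $t\in\Omega$. In particular, $d_0(r)=d(r)$.*

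**Proof.** The functions $r(t,\cdot)$ are $\gamma_2$-Lipschitz, so $U$ is uniformly continuous in the Hausdorff metric. Extend $x$ to a Lipschitz function on $\mathbb R^m$.

By (V1) there are finitely many nonnegative $\vartheta_l\in C_c^\infty(\mathbb R^m)$ with $\sum\vartheta_l=1$ near $\Omega$, vectors $b_l$ and a constant $c>0$ such that $K(t+hb_l,ch)\subset\Omega$ for $t\in\Omega\cap\operatorname{supp}\vartheta_l$ and small $h>0$. Let $x^{l,h}$ be the mollification of $x(\cdot+hb_l)$ with radius $ch$, and put $x^h=\sum\vartheta_lx^{l,h}$. On $\Omega$ we have $x^h\to x$ uniformly and

$$\nabla x^h=\sum_l\vartheta_l\nabla x^{l,h}+\sum_l(x^{l,h}-x)\otimes\nabla\vartheta_l\in U(t)+K(0,\eta_h)$$

with $\eta_h\to0$. By (3) we may take $\tilde x=x^h/(1+\eta_h/\gamma_1)$. ∎

If $x$ is feasible for any $r$ satisfying (V2), then $(\gamma_1/\gamma_2)x$ is feasible for $\gamma_1|v|$. Lemma 2.1 thus gives the first inequality in (2). The other relations in (2) are clear.

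**b) Flattening a function on a small set.** We call a set *$\sigma$-small* if it can be covered by countably many balls whose radii have sum less than $\sigma$.

**Lemma 2.2.** *For $0<\delta<1$ there is $\sigma(\delta)>0$ with the following property. Let $Q$ be $\sigma(\delta)$-small, and let $x:\mathbb R^m\to\mathbb R^n$ be Lipschitz with $|\nabla x|\le L$. Then there are a Lipschitz function $x'$ and functions $s,e$ of first Baire class such that*

$$|x'-x|\le\delta L,\quad \nabla x'=s\nabla x+e\ \text{ a.e.},\quad 0\le s\le1,\quad s|_Q=0,\quad |e|\le\delta L .$$

**Proof. Step 1.** *Finitely many balls.* Consider finitely many closed balls of total radius $\rho$, and let $T>0$. Two balls that meet are contained in one ball whose radius is the sum of their radii. Merge balls in this way until they are disjoint. Then dilate all balls about their centres by the factor $\exp\tau$, increasing the time $\tau$ until two of them touch. Merge again, and continue until the total time is $T$.

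There are finitely many phases of growth. In each phase every ball sweeps out an open annulus $A_l=\{\rho_l<|t-c_l|<R_l\}$, where $\log(R_l/\rho_l)$ is the duration of the phase and $R_l\le\rho\exp T$. All these annuli are pairwise disjoint, because the balls at the start of a phase cover all earlier annuli. Put

$$\varphi_l(t)=\frac1T\min\Big\{\log\frac{R_l}{\rho_l},\ \log^+\frac{R_l}{|t-c_l|}\Big\},\qquad\eta=\sum_l\varphi_l .$$

At a given point, at most one $\varphi_l$ from each phase is nonzero. Hence $\eta$ is continuous, $0\le\eta\le1$, and $\eta=1$ on the original balls.

The function $x'=x-\sum_l\varphi_l\,(x-x(c_l))$ satisfies $|x'-x|\le L\rho\exp T$ and

$$\nabla x'=(1-\eta)\nabla x+e\quad\text{a.e.}$$

Here $e=-(x-x(c_l))\otimes\nabla\varphi_l$ on $A_l$, and $e=0$ outside the annuli. Thus $e\in\mathcal B^1$ and $|e|\le L/T$.

**Step 2.** *Iteration.* For $i\ge1$ let $T_i=2^{i+1}/\delta$ and $\sigma_i=\exp(-T_i)/T_i$, and set $\sigma(\delta)=\sigma_1$. The tails of a convergent series tend to zero. We can therefore split the balls covering $Q$ into finite families, the $i$-th of total radius at most $\sigma_i$.

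Starting from $x^0=x$, apply Step 1 to $x^{i-1}$, the $i$-th family and $T_i$. This gives $x^i,\eta_i,e_i$. Since $\prod(1+1/T_i)<2$, we have $|\nabla x^i|\le2L$. Consequently $|e_i|$ and $|x^i-x^{i-1}|$ are at most $2L/T_i=2^{-i}\delta L$.

It follows that $x^i$ converges uniformly to some $x'$, and that the gradients converge boundedly a.e. to

$$s_0\nabla x+\sum_{l\ge1}s_le_l,\qquad s_l=\prod_{i>l}(1-\eta_i).$$

Each $s_l$ belongs to $\mathcal B^1$, the series converges uniformly, and $s_0$ vanishes on $Q$. ∎

**c) Sobolev data.**

**Lemma 2.3.** *Let $r(\cdot,v)\in W^{1,p}(\Omega)$ for all $v$, where $p>m-1$, and let $\sigma>0$. There are a $\sigma$-small set $Q$ and a continuous $\tilde r$ satisfying (V2) such that $\tilde r(t,\cdot)=r(t,\cdot)$ for a.e. $t\in\Omega\setminus Q$. If $p>m$, one can take $Q=\emptyset$.*

**Proof.** We may assume $p<\infty$. For $f\in W^{1,p}(\mathbb R^m)$ and $\Lambda>0$ consider the open set

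$$Q_f=\Big\{t\ \Big|\ \int_{K(t,\rho)}|\nabla f|^p>\Lambda\rho\ \text{ for some }\rho\in(0,1]\Big\}.$$

By Vitali's covering lemma it is covered by balls of total radius at most $5\Lambda^{-1}\|\nabla f\|_p^p$. For $t\notin Q_f$ and $\rho\le1$, Poincaré's inequality shows that the means of $f$ over $K(t,\rho)$ and $K(t,\rho/2)$ differ by at most $C\Lambda^{1/p}\rho^{1-(m-1)/p}$. The means over $K(t,2^{-i})$ therefore converge uniformly outside $Q_f$. So $f$ agrees a.e. on $\mathbb R^m\setminus Q_f$ with a function continuous on that set.

Apply this to Sobolev extensions of the functions $r(\cdot,v)$, $v\in\mathbb Q^{nm}$. Choose the constants $\Lambda$ so large that the union $Q$ of the exceptional sets is $\sigma$-small. If $p>m$, use the embedding into the continuous functions instead, with $Q=\emptyset$.

Let $\mathcal R$ be the set of convex, positively homogeneous functions between $\gamma_1|\cdot|$ and $\gamma_2|\cdot|$. It is a compact convex subset of the space of continuous functions on the unit sphere. Convergence in $\mathcal R$ is equivalent to convergence at all rational $v$.

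Let $A$ be the support of the restriction of $\lambda^m$ to the compact set $\Omega\setminus Q$. Subsets of full measure are dense in $A$. Hence $t\mapsto r(t,\cdot)$ agrees a.e. on $A$ with a continuous map $A\to\mathcal R$.

By Dugundji's theorem [2], a continuous map from a closed subset of a metric space into a convex subset of a normed space has a continuous extension with values in that convex set. This gives $\tilde r$. ∎

**Proof of Theorem 1.1, 1).** For $k=0$, combine Lemmata 2.3 and 2.1.

Let $k=1$, and let $x$ be feasible. By (V1) there is a constant $L$ such that every function with gradient bounded by $\gamma_2$ on $\Omega$ has an extension to $\mathbb R^m$ with gradient bounded by $L$. We always apply Lemma 2.2 to such extensions.

Given $\delta$, take $Q$ and $\tilde r$ from Lemma 2.3 with $\sigma=\sigma(\delta)$, and put $q=1+\delta L/\gamma_1$. We modify $x$ three times.

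- Apply Lemma 2.2 to $x$ and divide by $q$. The result $x^1$ is feasible for $\tilde r$ by (3), since $s=0$ on $Q$ and $r=\tilde r$ a.e. outside $Q$.
- By Lemma 2.1, choose a smooth $x^2$, feasible for $\tilde r$, with $|x^2-x^1|\le\delta$ on $\Omega$.
- Apply Lemma 2.2 to an extension of $x^2|_\Omega$ and divide by $q$. The result $x^3$ is feasible for $r$, for the same reason as before.

On $\Omega$, the gradient of $x^3$ has the representative $(s\nabla x^2+e)/q\in\mathcal B^1$. As $\delta\to0$, $x^3\to x$ uniformly on $\Omega$, and so $J(x^3)\to J(x)$. ∎

## 3 An open set controlling gradients of first class

Fix $\delta\in(0,1)$, and let

$$\mathcal M=\{M\in\mathbb R^{m\times m}\mid |M-sI|<\delta\ \text{ for some }s\in[0,1]\}.$$

This set is open, bounded and convex, and it contains $0$ and $I$.

The idea is as follows. In a thin tube parallel to $\xi$, we can prescribe $\nabla\Phi$ freely except for the derivative $(\nabla\Phi)\xi$. We realize each rational choice on a dense family of tubes. The line integrals of a gradient of first class have points of continuity, so they cannot distinguish two such families. This allows us to replace $\xi$ by two directions tilted by small angles $\pm\beta$. The slope of $\Phi$ then decreases to first order in $\beta$, while the mean square change of direction is of second order. After many steps the slope is zero, and we have reached $O$.

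**a) Changing a gradient near a segment.** A continuous map on $\mathbb R^m$ is called *polyhedral* if there are finitely many hyperplanes such that the map is affine, with rational gradient, on each component of the complement of their union. These components are its *cells*. Sums, and componentwise maxima and minima, of polyhedral maps are polyhedral.

**Lemma 3.1.** *Let $S$ be a compact segment parallel to $\xi\in\mathbb Q^m\setminus\{0\}$. Let $M,M'\in\mathcal M$ be rational with $M\xi=M'\xi$, and let $\rho>0$. There is a polyhedral $\psi:\mathbb R^m\to\mathbb R^m$ such that*

1) *$\psi=0$ on $S$ and outside the $\rho$-neighbourhood of $S$, and $\psi\equiv0$ if $M=M'$;*

2) *$M+\nabla\psi\in\mathcal M$ a.e., and $M+\nabla\psi=M'$ near $S$;*

3) *$(\nabla\psi)\xi=0$ a.e. outside the $\rho$-neighbourhoods of the end points of $S$.*

**Proof.** Choose $\eta>0$ such that $\mathcal M$ contains the $\eta$-neighbourhood of the segment $[M,M']$. Choose $q\in\mathbb N$ such that $A=(M'-M)/q$ satisfies $|A|<\eta/2$.

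Write $S=\{c+s\xi\mid |s|\le l\}$. Take a basis $\pi_1,\dots,\pi_m$ of rational linear forms with $\pi_1(\xi)=1$ and $\pi_i(\xi)=0$ for $i\ge2$. The function

$$f(t)=\max\{|\pi_1(t-c)|-l,\ |\pi_2(t-c)|,\dots,|\pi_m(t-c)|\}$$

is nonnegative and vanishes exactly on $S$. For $h>0$ put $b_h=\kappa\max\{0,h-f\}$, with a rational $\kappa>0$ so small that $\sqrt m\,|\nabla b_h|<\eta/2$.

Let $\psi_h(t)$ arise from $A(t-c)$ by truncating each component to the interval $[-b_h(t),b_h(t)]$. This map is polyhedral and vanishes where $f\ge h$. Since $A\xi=0$, it vanishes on $S$ and equals $A(t-c)$ near $S$. Almost everywhere, each row of $\nabla\psi_h$ is the corresponding row of $A$ or $\pm\nabla b_h$. Hence $|\nabla\psi_h|<\eta$, and $(\nabla\psi_h)\xi=0$ a.e. outside $\{f\le h,\ |\pi_1(t-c)|\ge l\}$.

Choose $h_1>\dots>h_q>0$ successively so that $\psi_{h_i}=A(t-c)$ near $\{f\le h_{i+1}\}$, and let $\psi=\sum_i\psi_{h_i}$. For small $h_1$, 1) and 3) hold. Almost everywhere, $M+\nabla\psi$ equals $M+(i-1)A+\nabla\psi_{h_i}$ for some $i$, and near $S$ it equals $M+qA=M'$. This gives 2). ∎

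**b) Construction of $\Phi$ and $O$.** For $\xi\ne0$, $y\in\xi^\perp$, an interval $\Sigma$ and a Borel set $A$, write

$$\ell_\xi(A;y,\Sigma)=\lambda^1\{s\in\Sigma\mid y+s\xi\in A\},\qquad\|A\|_\xi=\sup_y\ell_\xi(A;y,\mathbb R).$$

A pair $(\xi,M')$ with $\xi\in\mathbb Q^m\setminus\{0\}$ and rational $M'\in\mathcal M$ is *admissible* if $M'\xi\ne0$ or $M'=0$. Consider the triples $(\xi,M',W)$ where $(\xi,M')$ is admissible and $W$ belongs to a fixed countable base of nonempty open subsets of $\xi^\perp$. Let $(\xi_j,M_j,W_j)$, $j\ge1$, list each triple infinitely often.

We construct polyhedral maps $\Phi_j$ with gradients in $\mathcal M$, and open balls $V_j\subset W_j$ of $\xi_j^\perp$. We start with $\Phi_0(t)=t$.

Given $\Phi_{j-1}$, choose $y_j\in W_j$ such that the line $y_j+\mathbb R\xi_j$ lies in none of its hyperplanes. The line meets these hyperplanes in finitely many points. So there is a finite union $\Sigma_j\subset[-j,j]$ of disjoint compact intervals, with $\lambda^1([-j,j]\setminus\Sigma_j)\le2^{-j}$, such that each of the segments forming $y_j+\Sigma_j\xi_j$ lies in a cell.

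Call such a segment *active* if the gradient $M$ on its cell satisfies $M\xi_j=M_j\xi_j$. For each active segment, add to $\Phi_{j-1}$ the map $\psi$ from Lemma 3.1, with $M'=M_j$ and $\rho=\rho_j$. This defines $\Phi_j$.

Let $Z_j$ be the union of the closed $\rho_j$-neighbourhoods of the active segments. Let $Z_j'$ be the union of the closed $\rho_j$-neighbourhoods of their end points. We take $\rho_j$ so small that the neighbourhoods of the segments are disjoint and lie in the respective cells, and that

$$|\Phi_j-\Phi_{j-1}|\le2^{-j}\delta,\qquad\lambda^m(Z_j)\le2^{-j}\delta, \tag{4}$$

$$\lambda^m(Z_j)\le2^{-j}|\xi_i|\,\lambda^{m-1}(V_i)\qquad\text{for }i<j, \tag{5}$$

$$\|Z_j'\|_{\xi_i}\le2^{-j}\ \text{ if }\xi_i\parallel\xi_j,\qquad\|Z_j\|_{\xi_i}\le2^{-j}\ \text{ if }\xi_i\nparallel\xi_j,\qquad\text{for }i\le j. \tag{6}$$

These are finitely many conditions, and their left-hand sides tend to zero with $\rho_j$. Finally, choose the ball $V_j\subset W_j$ about $y_j$ so small that

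$$\text{near each point of }V_j+\Sigma_j\xi_j,\ \Phi_j\text{ is affine, with }\nabla\Phi_j=M_j\text{ or }(\nabla\Phi_j)\xi_j\ne M_j\xi_j. \tag{7}$$

By (4), the $\Phi_j$ converge uniformly to a Lipschitz map $\Phi$ with $|\Phi(t)-t|\le\delta$. **We define $O$ as the set of points near which $\Phi$ is constant.**

Outside $R_j=\bigcup_{i>j}Z_i$ we have $\Phi=\Phi_j$, and hence $\nabla\Phi=\nabla\Phi_j$ a.e. Moreover $\lambda^m(R_j)\le2^{-j}\delta$. Thus for a.e. $t$ the sequence $\nabla\Phi_j(t)$ is eventually equal to $\nabla\Phi(t)$, which is therefore a rational matrix in $\mathcal M$. Since $\nabla\Phi=I$ a.e. outside $R_0$, we have $\lambda^m(O)\le\delta$. This proves part 1) of Theorem 1.3.

A cell with gradient $0$ is never modified. Indeed, if it contains an active segment at stage $i$, then $M_i\xi_i=0$, so $M_i=0$ by admissibility and $\psi\equiv0$. Consequently,

$$\text{if some }\Phi_j\text{ is constant near }t,\text{ then }t\in O. \tag{8}$$

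With $\nabla\Phi$ denoting the classical derivative where it exists, we put

$$E(\xi,z)=\{t\mid\nabla\Phi(t)\,\xi=z\},\qquad F(M)=\{t\mid\nabla\Phi(t)=M\}\ \ (M\ne0),\qquad F(0)=O.$$

**Lemma 3.2.** *Let $\xi\in\mathbb Q^m\setminus\{0\}$, $z\in\mathbb R^m$ and $E=E(\xi,z)$. Let $\Sigma$ be a compact interval.*

1) *There is a null set $Y_0\subset\xi^\perp$, independent of $\Sigma$, such that the restriction of $y\mapsto\ell_\xi(\mathbb R^m\setminus E;y,\Sigma)$ to $\xi^\perp\setminus Y_0$ is upper semicontinuous.*

2) *Let $(\xi,M')$ be admissible with $M'\xi=z$, and let $\varepsilon>0$. Every nonempty open $W\subset\xi^\perp$ contains a set of positive measure on which $\ell_\xi(E\setminus F(M');y,\Sigma)<\varepsilon$.*

**Proof.** 1) Let $E_j$ be the union of the cells of $\Phi_j$ on which $(\nabla\Phi_j)\xi=z$. Since $E_j$ is open, Fatou's lemma shows that $y\mapsto\ell_\xi(\mathbb R^m\setminus E_j;y,\Sigma)$ is upper semicontinuous.

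Up to a null set, the symmetric difference $E_i\triangle E_{i-1}$ lies in $Z_i$. If $\xi\parallel\xi_i$, it even lies in $Z_i'$, by Lemma 3.1, 3). Also $E\triangle E_j\subset\bigcup_{i>j}(E_i\triangle E_{i-1})$ up to a null set.

The vector $\xi$ occurs as some $\xi_{j_0}$. By (6) and Fubini's theorem there is a null set $Y_0$ such that

$$\ell_\xi(E\triangle E_j;y,\mathbb R)\le2^{-j}\qquad(y\notin Y_0,\ j\ge j_0).$$

Outside $Y_0$, our function is thus a uniform limit of upper semicontinuous functions.

2) Choose $j$ with $\xi_j=\xi$, $M_j=M'$, $W_j\subset W$, $\Sigma\subset[-j,j]$ and $2^{1-j}<\varepsilon$. By (7), and by (8) if $M'=0$, almost no point of $(V_j+\Sigma_j\xi)\setminus R_j$ belongs to $E\setminus F(M')$. Using (5), we obtain

$$\int_{V_j}\ell_\xi(E\setminus F(M');y,\Sigma)\,dy\le2^{-j}\lambda^{m-1}(V_j)+\frac{\lambda^m(R_j)}{|\xi|}\le2^{1-j}\lambda^{m-1}(V_j).$$

The integrand is therefore less than $\varepsilon$ on a subset of $V_j$ of positive measure. ∎

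**c) A comparison lemma.** Let $D$ and $w$ be as in Theorem 1.3, 2). Let $L$ be a Lipschitz constant of $w$, and let $g\in\mathcal B^1$ represent $\nabla w$. After projecting onto $K(0,L)$, we may assume that $g$ is the pointwise limit of continuous functions bounded by $L$.

**Lemma 3.3.** *Let $(\xi,M_+)$ and $(\xi,M_-)$ be admissible with $M_+\xi=M_-\xi=z$. Let $\xi=\frac12(\xi_++\xi_-)$ and $c=\frac12(c_++c_-)$, where $\xi_\pm\in\mathbb R^m$ and $c_\pm\in\mathbb R$. If*

$$\xi_\pm\cdot g\le c_\pm\quad\text{a.e. on }D\cap F(M_\pm) \tag{9}$$

*for both signs, then $\xi\cdot g\le c$ a.e. on $D\cap E(\xi,z)$.*

**Proof.** Write $E=E(\xi,z)$, and choose $C\ge0$ with $\xi_\pm\cdot g\le c_\pm+C$ on all of $D$. Let $Y$ be the set of those $y\in\xi^\perp\setminus Y_0$ for which the following two statements hold at a.e. point of $D\cap(y+\mathbb R\xi)$:

- $\frac{d}{ds}w(y+s\xi)=\xi\cdot g$;
- the inequality in (9) holds if the point belongs to $F(M_\pm)$.

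By Fubini's theorem, $Y$ has full measure.

Fix $y_0\in Y$, an interval $\Sigma=[a,b]$ with $y_0+\Sigma\xi\subset D$, and $\varepsilon>0$. For $y$ near $y_0$ put

$$\Delta(y)=w(y+b\xi)-w(y+a\xi),\qquad\Gamma(y)=\int_a^bg(y+s\xi)\,ds,\qquad\mu(y)=\ell_\xi(\mathbb R^m\setminus E;y,\Sigma).$$

The function $\Delta$ is continuous, and $\Delta=\xi\cdot\Gamma$ on $Y$. By Lemma 3.2, 1), there is an open ball $W$ about $y_0$ such that $W+\Sigma\xi\subset D$ and

$$\Delta\ge\Delta(y_0)-\varepsilon\ \text{ on }W,\qquad\mu\le\mu(y_0)+\varepsilon\ \text{ on }W\cap Y.$$

By dominated convergence, $\Gamma$ is of first Baire class on $W$. It has a point of continuity, so its oscillation is at most $\varepsilon$ on some nonempty open $W'\subset W$. This is the only place in the proof of Theorem 1.3 where the Baire class of $g$ is used.

Lemma 3.2, 2) provides points $y_+,y_-\in W'\cap Y$ with

$$\ell_\xi(\mathbb R^m\setminus F(M_\pm);y_\pm,\Sigma)\le\mu(y_0)+2\varepsilon .$$

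By (9), it follows that $\xi_\pm\cdot\Gamma(y_\pm)\le c_\pm(b-a)+C(\mu(y_0)+2\varepsilon)$. Hence

$$\begin{aligned}\Delta(y_0)-\varepsilon\le\xi\cdot\Gamma(y_+)&\le\tfrac12\,\xi_+\cdot\Gamma(y_+)+\tfrac12\,\xi_-\cdot\Gamma(y_-)+|\xi_-|\,\varepsilon\\&\le c\,(b-a)+C(\mu(y_0)+2\varepsilon)+|\xi_-|\,\varepsilon .\end{aligned}$$

Letting $\varepsilon\to0$, we get

$$\int_a^b\big(\xi\cdot g-c-C\chi_{\mathbb R^m\setminus E}\big)(y_0+s\xi)\,ds\le0 .$$

Since the interval was arbitrary, the integrand is nonpositive a.e. on $D\cap(y_0+\mathbb R\xi)$. Fubini's theorem completes the proof. ∎

**d) Proof of Theorem 1.3, 2).**

**Step 1.** *Reductions.* The hypothesis implies

$$\zeta\cdot g\le c+L|\zeta-\xi|\quad\text{a.e. on }D\cap O,\qquad\text{for every }\zeta\in\mathbb R^m. \tag{10}$$

Rational unit vectors are dense in the sphere. By (10) and a passage to the limit, it suffices to treat rational $\xi$. Since $\nabla\Phi$ is a.e. a rational matrix in $\mathcal M$, it also suffices to prove $\xi\cdot g\le c$ a.e. on $D\cap E(\xi,M\xi)$ for each fixed rational $M\in\mathcal M$.

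There is a rational unit vector $\omega\perp\xi$. To obtain one, apply to the second coordinate vector a rational reflection that takes the first coordinate vector to $\xi$. The matrix $R=\omega\otimes\xi-\xi\otimes\omega$ rotates the plane $P=\operatorname{span}\{\xi,\omega\}$ by a right angle.

Fix a rational $\kappa>0$ such that $\mathcal M$ contains the closed $2\kappa|M|$-neighbourhood of the segment $[0,M]$. For an integer $N\ge1/\kappa$ put

$$\beta=\frac1{\kappa N},\qquad q_j(\zeta)=|\zeta-\xi|^2+\big((1+\beta^2)^j-1\big)|\zeta|^2 .$$

**Step 2.** *For $j=0,\dots,N$ and every rational $\zeta\in P\setminus\{0\}$,*

$$\zeta\cdot g\le c+L\sqrt{q_j(\zeta)}\qquad\text{a.e. on }D\cap E\big(\zeta,\tfrac jNM\zeta\big). \tag{11}$$

We use induction on $j$ and write $s=j/N$.

*Case 1: $sM\zeta=0$.* This includes $j=0$. Apply Lemma 3.3 with all three directions equal to $\zeta$ and with $M_\pm=0$. Its hypothesis is (10), and (11) follows because $|\zeta-\xi|^2\le q_j(\zeta)$.

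*Case 2: $sM\zeta\ne0$.* Define the rational vectors and matrices

$$\zeta_\pm=\zeta\pm\beta R\zeta,\qquad M_\pm=sM\mp\frac{\kappa}{|\zeta|^2}\,(M\zeta_\pm)\otimes R\zeta .$$

We have $|\zeta_\pm|^2=(1+\beta^2)|\zeta|^2$ and $\beta\le1$. So $|M_\pm-sM|\le2\kappa|M|$, and $M_\pm\in\mathcal M$. From $R\zeta\cdot\zeta=0$ and $R\zeta\cdot\zeta_\pm=\pm\beta|\zeta|^2$ we obtain

$$M_\pm\zeta=sM\zeta,\qquad M_\pm\zeta_\pm=(s-\kappa\beta)M\zeta_\pm=\tfrac{j-1}N\,M\zeta_\pm .$$

Thus the pairs $(\zeta,M_\pm)$ are admissible, and $F(M_\pm)\subset E(\zeta_\pm,\frac{j-1}NM\zeta_\pm)$. By the induction hypothesis, Lemma 3.3 applies to the directions $\zeta,\zeta_\pm$ with $c_\pm=c+L\sqrt{q_{j-1}(\zeta_\pm)}$. Finally,

$$\frac{q_{j-1}(\zeta_+)+q_{j-1}(\zeta_-)}2=|\zeta-\xi|^2+\beta^2|\zeta|^2+\big((1+\beta^2)^{j-1}-1\big)(1+\beta^2)|\zeta|^2=q_j(\zeta).$$

The concavity of the square root now gives (11).

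**Step 3.** *Conclusion.* For $j=N$ and $\zeta=\xi$, (11) reads

$$\xi\cdot g\le c+L\Big(\big(1+\kappa^{-2}N^{-2}\big)^N-1\Big)^{1/2}\qquad\text{a.e. on }D\cap E(\xi,M\xi).$$

The last term tends to zero as $N\to\infty$, which proves 2).

If a nonempty open set $D$ missed $O$, then 2) with $w=0$ and $c=-1$ would give a contradiction. Hence $O$ is dense. ∎

**Corollary 3.4** (Differentiable functions). *Let $w:D\to\mathbb R$ be differentiable at every point of the open set $D$. If $|\nabla w|\le c$ on $D\cap O$, then $|\nabla w|\le c$ on $D$.*

**Proof.** Suppose that the closure $A$ of $\{|\nabla w|>c\}$ in $D$ is nonempty. Locally, $\nabla w$ is a pointwise limit of continuous difference quotients. By Baire's theorem there is an open ball $B$ meeting $A$, with closure in $D$, such that $\nabla w$ is bounded on $A\cap B$.

Since $|\nabla w|\le c$ outside $A$, the function $w$ is Lipschitz on $B$. Theorem 1.3, applied to a countable dense set of directions, gives $|\nabla w|\le c$ a.e. on $B$. So $w$ is $c$-Lipschitz on $B$, which contradicts $A\cap B\ne\emptyset$. ∎

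## 4 Gaps between the minimal values

**a) Proof of Theorem 1.2.** Let $U_k(t)$ be the control sets belonging to $r_k$. By Lemma 2.1, fix $x^1,x^2\in C_c^\infty(\mathbb R^m)$ with

$$\nabla x^k(t)\in U_k(t)\ \text{ on }\Omega,\qquad-J(x^k)>d(r_k)-\varepsilon\qquad(k=1,2). \tag{12}$$

Take $O$ and $\Phi$ from Theorem 1.3. The number $\delta$ will be chosen in Step 3.

**Step 1.** *Definition of $r$.* Let $S_1,S_2,\dots$ be the compact segments in $O$ with rational end points. Choose a lower semicontinuous $\theta_1:\mathbb R^m\to[0,1]$ that vanishes outside $O$ and equals $1$ on an open set $O_1\supset\bigcup S_j$. The set $O_1$ is dense.

Next take a dense sequence $c_j$ in $O_1$, and open balls $Q_j\subset O_1$ about $c_j$ whose union $Q$ is $\sigma(\delta)$-small. Choose a lower semicontinuous $\theta_0:\mathbb R^m\to[0,1]$ that vanishes outside $Q$ and equals $1$ near each $c_j$. Then $\theta_0\le\theta_1$. We put

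$$r=\theta_0r_0+(\theta_1-\theta_0)r_1+(1-\theta_1)r_2=r_2-\theta_1(r_2-r_1)-\theta_0(r_1-r_0).$$

The first expression shows that (V2) holds and that $r_0\le r\le r_2$. The second shows that $r$ is upper semicontinuous. Moreover,

$$r=r_0\text{ near each }c_j,\quad r\le r_1\text{ on }O_1,\quad r\ge r_1\text{ outside }Q,\quad r=r_2\text{ outside }O. \tag{13}$$

For (i), take $\theta_1=\chi_O$ and $\theta_0=\chi_Q$.

For (ii) and (iii) we use the functions $\min\{1,T^{-1}\log^+(\rho/|y|)\}$ on $\mathbb R^l$, $l\ge2$. They equal $1$ near $0$, vanish for $|y|\ge\rho$, and tend to zero in $W^{1,l}(\mathbb R^l)$ as $T\to\infty$.

With $l=m$ we obtain continuous $\varphi_j\ge0$ supported in $Q_j$, equal to $1$ near $c_j$, with $\|\varphi_j\|_{W^{1,m}}\le2^{-j}$. Then $\theta_0=\min\{1,\sum\varphi_j\}$ belongs to $W^{1,m}$. This gives (iii), since $\theta_1$ drops out when $r_1=r_2$.

If $m\ge3$, use $l=m-1$ in the variables orthogonal to $S_j$, and multiply by a fixed cut-off function along $S_j$. This gives continuous $\varphi_j'\ge0$ supported in $O$, equal to $1$ near $S_j$, with $\|\varphi_j'\|_{W^{1,m-1}}\le2^{-j}$. Taking $\theta_1=\min\{1,\sum\varphi_j'\}$, and then $\theta_0\in W^{1,m}$ as before, we obtain (ii).

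**Step 2.** *Upper bounds.* Clearly $d_2(r)\le d(r_2)$.

Let $x$ be feasible for $r$, and suppose that $\nabla x$ has a continuous representative. By (13) this representative lies in $U_0(t)$ a.e. on a dense open subset of $\Omega$, and hence everywhere. So $d_0(r)\le d(r_0)$.

Now let $x$ be feasible for $r$, and suppose that $\nabla x$ has a representative of first class. Let $B\subset\Omega$ be an open ball, and put $h(\xi)=\sup_{t\in B}r_1(t,\xi)$. If $S_j=[a,b]\subset B$, then $r\le r_1$ near $S_j$. Integrating along almost every nearby translate of $S_j$ and passing to the limit gives

$$x(b)-x(a)\le h(b-a).$$

By continuity, this holds for all segments $[a,b]\subset B\cap O$. Thus $\xi\cdot\nabla x\le h(\xi)$ a.e. on $B\cap O$. By Theorem 1.3, 2), the same inequality holds a.e. on $B$.

Let $B$ run through a countable base and $\xi$ through a countable dense set of unit vectors. The continuity of $r_1$ then yields $\nabla x(t)\in U_1(t)$ a.e. on $\Omega$. So $d_1(r)\le d(r_1)$.

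**Step 3.** *Lower bounds.* Since $r\ge r_0$, Lemma 2.1 gives $d_0(r)\ge d(r_0)$. In what follows, $C$ depends only on $m$, $x^1$ and $x^2$.

Apply Lemma 2.2 to $x^1$ and $Q$. The resulting function differs from $x^1$ by at most $C\delta$. Its gradient has a representative of first class, and by (13) it lies a.e. in $U(t)+K(0,C\delta)$.

The function $x^2\circ\Phi$ differs from $x^2$ by at most $C\delta$, and its gradient vanishes on $O$. At a.e. $t\in\Omega\setminus O$, its gradient $\nabla x^2(\Phi(t))\nabla\Phi(t)$ is within $C\delta$ of $s\nabla x^2(t)$ for some $s\in[0,1]$. By (13), this gradient also lies a.e. in $U(t)+K(0,C\delta)$.

After division by $1+C\delta/\gamma_1$, both functions are feasible for $r$, by (3). For small $\delta$, (12) now gives $d_k(r)\ge d(r_k)-\varepsilon$ for $k=1,2$. ∎

**b) Proof of Theorem 1.1, 2).** Let $r=a(t)|v|$ and $\alpha_2=\dots=\alpha_n=0$. The first component of a feasible $x$ is feasible in the scalar problem. Conversely, a feasible scalar function can be completed by zeros. Both operations preserve $J$ and the Baire class, so we may assume $n=1$.

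Let $d^*$ be the value of $d$ for $r=|v|$. It is positive because $\alpha_1\ne0$. We apply Theorem 1.2 with a small $\varepsilon'>0$.

- For $k=0$, use (iii) with $r_0=\gamma_1|v|$ and $r_1=r_2=\gamma_2|v|$.
- For $k=1$, the condition $1<p\le m-1$ forces $m\ge3$. Use (ii) with $r_0=r_1=\gamma_1|v|$ and $r_2=\gamma_2|v|$.

In both cases the construction gives $r=a(t)|v|$ with $a\in W^{1,m-k}(\Omega)\subset W^{1,p}(\Omega)$ and

$$d_k(r)=\gamma_1d^*,\qquad d(r)\ge\gamma_2d^*-\varepsilon' .$$

For small $\varepsilon'$ the assertion follows. ∎

**c) A duality gap.** For $n=1$, the transportation flow problem $(D)_K$ of [14] consists in maximizing

$$G(\nu)=\inf\Big\{-\int_\Omega u\cdot d\nu\ \Big|\ u\in\mathcal B^1,\ u(t)\in U(t)\ \ \forall t\in\Omega\Big\}.$$

The feasible elements are the $\mathbb R^m$-valued Radon measures $\nu$ with $\int\nabla\zeta\cdot d\nu=\int\zeta\,d\alpha$ for all $\zeta\in C^1(\Omega)$ vanishing at $t_0$. For Lipschitz data, $(D)_K$ is strongly dual to $(P)_{K,\mathcal B^1}$ [14, Theorem 3.4]. This does not extend to upper semicontinuous data.

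**Corollary 4.1** (Failure of strong duality in the first class). *Let $m\ge2$, $n=1$, $\alpha\ne0$, $0<\gamma_1<\gamma_2$ and $\varepsilon>0$. There is an upper semicontinuous $a:\Omega\to\{\gamma_1,\gamma_2\}$ such that, for $r=a(t)|v|$,*

$$\inf(P)_{K,\mathcal B^1}=-\gamma_1d^*,\qquad\sup(D)_K\le\inf(P)_K\le-\gamma_2d^*+\varepsilon .$$

**Proof.** Apply Theorem 1.2 (i) with $r_0=r_1=\gamma_1|v|$ and $r_2=\gamma_2|v|$. It remains to show $G(\nu)\le-d(r)$ for every feasible $\nu$.

Choose continuous functions $a_i$ with $\gamma_1\le a_i\le\gamma_2$ that decrease to $a$. Testing the continuity equation with the functions from Lemma 2.1, normalized at $t_0$, gives

$$d(r)\le d(a_i|\cdot|)\le\int_\Omega a_i\,d|\nu|\ \longrightarrow\ \int_\Omega a\,d|\nu| .$$

On the other hand, $u=a\varphi$ competes in the definition of $G(\nu)$ whenever $\varphi:\Omega\to K(0,1)$ is continuous. Hence $G(\nu)\le-\int_\Omega a\,d|\nu|\le-d(r)$. ∎

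**Remark.** For $\varepsilon<(\gamma_2-\gamma_1)d^*$, the problems $(P)_{K,\mathcal B^1}$ and $(D)_K$ therefore have no saddle point, although the data themselves are of first Baire class.
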